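\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\mb}{\mathbf}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\um}{\underline{m}}
\newcommand{\uF}{\underline{F}}
\newcommand{\Vev}{V_{\mathrm{ev}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
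\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}

\title{The Minimax Power of Eigenspace Tests in the\\
High-dimensional Generalized Spiked Covariance Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact limiting minimax power for testing whether a given subspace is a spiked eigenspace of an otherwise unknown covariance matrix, when the dimension is proportional to the sample size $n$. The subspace may have any dimension $o(n)$. Its eigenvalues and the remaining ones lie asymptotically in two known disjoint compact subsets of $(0,\infty)$. The spikes may be on either side of the phase transition, and the limiting population spectrum is arbitrary apart from a countability condition. The power is given by an obstacle problem for polynomials. No test exceeds it for Gaussian data, and data-driven tests approach it for linear transformations of i.i.d.\ entries with tail $o(u^{-4})$. For Gaussian data and one supercritical spike, we also give a necessary and sufficient condition for the usual test based on the sample eigenvector to be locally minimax. This condition is strictly stronger than supercriticality. It always fails if the limiting spectrum has an atom, and it holds for all large spikes if that spectrum has a bounded Stieltjes transform.
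\end{abstract}

\section{Introduction}

Principal component analysis describes a population by a few eigenspaces of its covariance matrix. A basic question is whether such an eigenspace equals a subspace specified in advance. In fixed dimension the classical test is due to Anderson \cite{And}, and optimal tests are studied in \cite{HPV,PRV}.

Let $\mb X=(x_{ij})$ be a $p\times n$ matrix with i.i.d.\ standardized real entries, and let $\mb T$ be a deterministic $p\times p$ matrix. We observe the columns $\mb x_1,\dots,\mb x_n$ of $\mb{TX}$. The population and sample covariance matrices are
\[
\Sig=\mb T\mb T^*,\qquad \mb B=\frac1n\mb T\mb X\mb X^*\mb T^*,
\]
and $p/n\to c$. In Johnstone's spiked model \cite{Joh}, all but a few eigenvalues of $\Sig$ equal one. In the generalized model of Bai and Yao \cite{BY}, they have an arbitrary limiting distribution $H$. Put
\begin{equation}\label{psi}
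\psi(\omega)=\omega+c\,\omega\int\frac{t}{\omega-t}\dd H(t).
\end{equation}
A spike $d\notin\supp H$ is called distant, or supercritical, if $\psi'(d)>0$. It then produces a sample eigenvalue near $\psi(d)$ whose eigenvector is correlated with the population eigenvector. This is the phase transition of Baik, Ben Arous and P\'ech\'e \cite{BBP}; see also Paul \cite{Paul}.

Let $Z$ be the projection onto the eigenspace of a group of $M$ spikes, and let $Z_0$ be a given orthogonal projection of rank $M$. The testing problem is
\begin{equation}\label{test}
H_0: Z=Z_0\qquad\text{against}\qquad H_1: Z\ne Z_0 .
\end{equation}
Bao, Ding, Wang and Wang \cite{BDWW} constructed a test in Johnstone's model, by comparing the projection of the sample eigenvectors onto $Z_0$ with its estimated null value. Pu, Zhang, Hu and Bai \cite{PZHB}, whose paper is our starting point, took this approach to the generalized model. Yin and Zhou \cite{YZ} treat correlation matrices as well, and Wang, Yang and Han \cite{WYH} study eigenspace inference for elliptical data. Silin and Fan \cite{SF} give tests based on resampling.

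The tests of \cite{BDWW,PZHB} require distant spikes, and to our knowledge the best attainable power for \eqref{test} with a general unknown bulk has not been determined. Sharp power bounds are known for Gaussian sequences \cite{Erm,IS} and for sphericity \cite{OMH}, and detection boundaries are known for regression with isotropic design \cite{ITV}. There the null distribution is essentially known. In \eqref{test} it contains of order $p^2$ unknown parameters, which cannot be estimated consistently, and we show that this changes the answer.

Under the assumptions below, our contributions are the following.
\begin{itemize}
\item We find the limiting minimax power for \eqref{test}, with its exact constant. The constant is the value of an obstacle problem. It stays finite and continuous when a spike crosses the phase transition.
\item We construct tests that approach this power without knowledge of $H$, of the values of the spikes, or of the law of the entries. They need the tail condition of \cite{PZHB}, but no condition on the singular vectors of $\mb T$.
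\item For Gaussian data and one distant spike, we prove a dichotomy for the sample eigenvector test. It is locally minimax if the explicit inequality \eqref{crit} holds. Otherwise one of our tests has strictly larger limiting power against every local alternative.
\end{itemize}

Fix disjoint compact sets $J,K\subset(0,\infty)$, which are known to the statistician.

\begin{assumption}\label{A1}
The law of $x_{ij}$ does not depend on $n$, has mean $0$ and variance $1$, and satisfies $u^4\PP(|x_{ij}|>u)\to0$ as $u\to\infty$.
\end{assumption}
\begin{assumption}\label{A2}
$p/n\to c\in(0,\infty)$ and $1\le M=o(n)$.
\end{assumption}
\begin{assumption}\label{A3}
The $M$ eigenvalues of $\Sig$ that define $Z$ are uniformly within $o(1)$ of $J$, and their empirical distribution tends to $G$. The other $p-M$ eigenvalues are uniformly within $o(1)$ of $K$, and their empirical distribution tends to $H$.
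\end{assumption}
\begin{remark}
The tested spikes may lie above, below or between the components of the bulk. The set $K$ may be larger than $\supp H$, and it contains the spikes that are not being tested. Unlike \cite{PZHB}, we do not allow unbounded spikes.
\end{remark}

Define the measure $\dd\nu(t)=c\,t^2\dd H(t)$ and the function $Q(\omega)=\int|t-\omega|^{-2}\dd\nu(t)\in(0,\infty]$.

\begin{assumption}\label{A4}
The set $\{t\in K:Q(t)=1\}$ is at most countable.
\end{assumption}
\begin{remark}
On each interval outside $\supp H$, the function $Q=1-\psi'$ is strictly convex. So Assumption \ref{A4} holds whenever $Q=\infty$ at all but countably many points of $\supp H$. This includes every finitely supported $H$, and every $H$ supported on finitely many intervals with a positive continuous density in their interiors. The assumption is used only to show that no test can do better.
\end{remark}

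Section \ref{main} states the main results, Section \ref{inf} constructs and compares the tests, and Section \ref{ex} gives two examples. The proofs are in Section \ref{proofs}, and Section \ref{concl} concludes.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\Cp$ for the upper half-plane, and $|\sigma|$ for the mass of a positive measure $\sigma$. The Stieltjes transform of $\sigma$ is $\int(t-z)^{-1}\dd\sigma(t)$. The standard normal distribution function is $\Phi$, the level $\alpha\in(0,1)$ is fixed, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The blocks $\Sig_{11},\Sig_{21},\Sig_{22}$ and $\mb B_{11}$ refer to the ranges of $Z_0$ and $\mb I-Z_0$. ESD stands for empirical spectral distribution.

\section{Main results}\label{main}

We measure the distance from the null hypothesis by the rescaled sum of the squared sines of the principal angles,
\[
\Delta_n=\sqrt{\frac nM}\cdot\frac12\|Z-Z_0\|_F^2 .
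\]
For a real polynomial $P$, let $P[t_0,\dots,t_r]$ denote its divided differences, and put
\begin{equation}\label{norm}
\|P\|_\nu^2=\sum_{r\ge0}\int P[t_0,\dots,t_r]^2\dd\nu(t_0)\cdots\dd\nu(t_r).
\end{equation}
The sum ends at $r=\deg P$. For $d\in(0,\infty)\setminus K$ define
\begin{equation}\label{V}
V(d)=2d^2\inf\Bigl\{\|P\|_\nu^2:\ P(t)\ge\frac1{(d-t)^2}\ \text{for all }t\in K\Bigr\},
\qquad \bar V=\int V\dd G .
\end{equation}
Large constants are admissible, so $V$ is finite. The term $r=0$ shows that it is positive. It is continuous, because the ratio of the obstacles for nearby values of $d$ is uniformly close to one on $K$.

Fix $p,M,Z_0$ as functions of $n$, and fix $G,H$. Let $\mathcal S$ be the class of all sequences $\Sig$ satisfying Assumption \ref{A3}, which we suppose nonempty. A sequence of tests has \emph{asymptotic level} $\alpha$ if the upper limit of its rejection probability is at most $\alpha$ along every sequence in $\mathcal S$ with $Z=Z_0$.

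\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{A2} and \ref{A4} hold, and let $\tau>0$.
\begin{enumerate}
\item[(a)] Let the data be Gaussian. For every sequence of tests of asymptotic level $\alpha$, there is a sequence in $\mathcal S$ with $\Delta_n\to\tau$ along which
\[
\limsup_{n\to\infty}\PP(\text{reject }H_0)\le\Phi\bigl(\tau/\sqrt{\bar V}-z_\alpha\bigr).
\]
\item[(b)] For every $\eps>0$ there is a sequence of tests with the following properties, for every law satisfying Assumption \ref{A1} and every choice of $\mb T$. It has asymptotic level $\alpha$, and along every sequence in $\mathcal S$ with $\liminf\Delta_n\ge\tau$,
\[
\liminf_{n\to\infty}\PP(\text{reject }H_0)\ge\Phi\bigl(\tau/\sqrt{\bar V}-z_\alpha\bigr)-\eps .
\]
\end{enumerate}
\end{theorem}

Thus the limiting minimax power is $\Phi(\tau/\sqrt{\bar V}-z_\alpha)$, and the Gaussian law is least favourable.

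\begin{remark}
Keeping only the term $r=0$ in \eqref{norm} gives $V(d)\ge V_0(d):=2d^2\int(d-t)^{-4}\dd\nu$. For $M=1$, this is the limiting null variance of the quadratic unbiased estimator of $\sqrt n\,\Sig_{12}(d-\Sig_{22})^{-2}\Sig_{21}$, which is available if $\Sig_{22}$ is known. So the terms $r\ge1$ are the cost of not knowing $\Sig_{22}$. The cost is positive whenever $|d-t|$ is not constant on $\supp H$. Indeed, if $V=V_0$, a minimizing sequence tends to $(d-t)^{-2}$ in $L^2(\nu)$ while its term $r=1$ tends to zero, and this forces the limit to be constant.
\end{remark}

For a distant spike, put $q_j=\int(d-t)^{-j}\dd\nu(t)$, so that $\psi'(d)=1-q_2$, and define
\begin{equation}\label{Vev}
\Vev(d)=2d^2\left(\frac{q_4}{(1-q_2)^2}+\frac{2q_3^2}{(1-q_2)^3}\right).
\end{equation}
This is the value obtained by inserting the obstacle itself in place of $P$ in \eqref{V}. We will see that it is also the variance attached to the sample eigenvector.

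\begin{theorem}\label{thm:crit}
Let $d\in(0,\infty)\setminus K$ and $\psi'(d)>0$. Then $V(d)\le\Vev(d)$, with equality if and only if
\begin{equation}\label{crit}
\sup_{\omega\in\Cp}\left|\frac{\psi(\omega)-\psi(d)}{\omega-d}-\psi'(d)\right|\le\psi'(d).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:crit}
Condition \eqref{crit} implies that $\psi'(d)\ge1/2$ and that the Stieltjes transform of $H$ is bounded on $\Cp$. Conversely, if this transform is bounded, then \eqref{crit} holds for all sufficiently large $d$.
\end{corollary}

\begin{remark}
Condition \eqref{crit} does not involve $K$. It fails for every $d$ if $H$ has an atom or is uniform on an interval. It holds for large $d$ if $H$ has a density that is H\"older continuous on $\R$.
\end{remark}

\section{Statistical inference}\label{inf}

We first construct the tests of Theorem \ref{thm:main}(b). For $j,k\ge0$ and $\ell=j+k+2$, let $\Pi_1=\dots=\Pi_{j+1}=Z_0$ and $\Pi_{j+2}=\dots=\Pi_\ell=\mb I-Z_0$. Define
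\[
\T_{jk}=\frac{(n-\ell)!}{n!}\sum_{i_1,\dots,i_\ell\ \mathrm{distinct}}
\tr\bigl(\mb x_{i_1}\mb x_{i_1}^*\Pi_1\cdots\mb x_{i_\ell}\mb x_{i_\ell}^*\Pi_\ell\bigr).
\]
This is unbiased for $\tr(\Sig_{11}^j\Sig_{12}\Sig_{22}^k\Sig_{21})$. Such sums over cycles and paths of distinct observations were used for estimation by Kong and Valiant \cite{KV1,KV2}, and $\T_{00}$ is a statistic of the type in \cite{ZC}. For $P(s,t)=\sum p_{jk}s^jt^k$ put
\[
\T(P)=\sum p_{jk}\T_{jk},\qquad |P|^2=\sum p_{jk}^2,\qquad v(P)=2\int s^2\|P(s,\cdot)\|_\nu^2\dd G(s).
\]
The coefficients of the quadratic form $v$ are polynomials in the moments of $G$ and $\nu$. We estimate $G$ by the ESD of $\mb B_{11}$. The moment $\int t^j\dd\nu$ is the free cumulant of order $j+2$ of the limiting ESD $\uF$ of the companion matrix $\underline{\mb B}=n^{-1}\mb X^*\mb T^*\mb T\mb X$. It is therefore a fixed polynomial in the moments of $\uF$, and we replace these by $n^{-1}\tr\mb B^i$. This defines an estimator $\hat v$ of $v$.

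Fix an integer $N\ge1$. Let $\hat P$ minimize $\hat v(P)+|P|^2/N$ among the polynomials of degree at most $N$ with
\begin{equation}\label{obst2}
P(s,t)\ge(s-t)^{-2}\quad\text{on }J\times K .
\end{equation}
The test $\varphi_N$ rejects $H_0$ if at least one of the following occurs:
\begin{enumerate}
\item[(i)] $\sqrt{n/M}\,\T(\hat P)>z_\alpha\,\hat v(\hat P)^{1/2}$;
\item[(ii)] $\T_{00}>(M/n)^{1/4}$;
\item[(iii)] some eigenvalue of $\mb B_{11}$ is closer to $K$ than to $J$.
\end{enumerate}
Rule (i) is omitted if the objective is not positive definite or if $\hat v(\hat P)\le0$. Rules (ii) and (iii) are needed only for alternatives far from the null hypothesis.

\begin{theorem}\label{thm:test}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. Under $H_0$, the rejection probability of $\varphi_N$ tends to $\alpha$. If $\liminf\Delta_n\ge\tau$, its lower limit is at least $\Phi(\tau/\sqrt{V_N}-z_\alpha)$. Here $V_N$ depends only on $N,c,G,H,J,K$, and $V_N\to\bar V$ as $N\to\infty$.
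\end{theorem}

We now turn to the sample eigenvector. Let $M=1$, $Z_0=\mb v_0\mb v_0^*$ and $G=\delta_d$, with $\psi'(d)>0$. Let $\hat l$ be the outlying eigenvalue of $\mb B$ that tends to $\psi(d)$, and let $\mb f$ be its unit eigenvector. Put
\[
\hat m(z)=\frac1n\sum_{l_j\ne\hat l}\frac1{l_j-z},\qquad
\hat\theta=-\frac{\hat m(\hat l)}{\hat l\,\hat m'(\hat l)},\qquad
\T_{\mathrm{ev}}=\sqrt n\Bigl(1-\frac{\langle\mb v_0,\mb f\rangle^2}{\hat\theta}\Bigr),
\]
where the $l_j$ are the eigenvalues of $\underline{\mb B}$. Up to normalization, this is the statistic of \cite[Section 3]{PZHB}, with all unknown quantities estimated from the other sample eigenvalues.

\begin{theorem}\label{thm:ev}
In this setting, let the data be Gaussian and let Assumptions \ref{A2} and \ref{A3} hold. If $\Delta_n\to\tau\in[0,\infty)$, then $\T_{\mathrm{ev}}$ converges in distribution to $\mathcal N(\tau,\Vev(d))$.
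\end{theorem}

\begin{remark}
The proof of \cite[Theorem 3.1]{PZHB} attributes the fluctuation of the statistic to the estimated spike alone. For a bounded spike, $\langle\mb v_0,\mb f\rangle^2$ fluctuates on the same scale, and \eqref{Vev} accounts for both. By the \emph{eigenvector test} we mean the test that rejects when $\T_{\mathrm{ev}}>z_\alpha\hat V^{1/2}$, where $\hat V$ is a consistent estimator of $\Vev(d)$.
\end{remark}

The four theorems together give the following.

\begin{corollary}\label{cor:dich}
Assume the setting of Theorem \ref{thm:ev} and Assumption \ref{A4}. If \eqref{crit} holds, the eigenvector test is locally minimax: it attains the power of Theorem \ref{thm:main} whenever $\Delta_n\to\tau\in(0,\infty)$. If \eqref{crit} fails, then for all large $N$ the lower limit of the power of $\varphi_N$ strictly exceeds the limiting power of the eigenvector test along every such sequence.
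\end{corollary}

\section{Examples}\label{ex}

Both examples are exact evaluations of the limits above. No simulation is involved.

\medskip\noindent\emph{Case I.} Let $H=\delta_1$ and $K=\{1\}$. Then $\|P\|_\nu^2=\sum_r c^{r+1}(P^{(r)}(1)/r!)^2$, and a constant polynomial is optimal. With $x=c/(d-1)^2$,
\[
V(d)=\frac{2cd^2}{(d-1)^4},\qquad \frac{\Vev(d)}{V(d)}=\frac{1+x}{(1-x)^3}\quad\text{for }x<1 .
\]
The phase transition is at $x=1$. The table gives the limiting power of the eigenvector test at level $0.05$, when $\tau$ is chosen so that the minimax power is $0.95$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$x$ & $0.1$ & $0.25$ & $0.5$ & $0.75$\\
\midrule
Power of the eigenvector test & $0.849$ & $0.605$ & $0.243$ & $0.091$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\emph{Case II.} Let $\nu$ be $\kappa r^2$ times the semicircle law on $K=[t_0-2r,t_0+2r]\subset(0,\infty)$. Write $\omega=t_0+r(\zeta+1/\zeta)$ with $|\zeta|<1$, and $d=t_0+r(x+1/x)$ with $0<x<1$. Then $\psi(\omega)-\omega-\kappa r\zeta$ is constant, so
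\[
\psi'(d)=\frac{1-(1+\kappa)x^2}{1-x^2},\qquad
\frac{\psi(\omega)-\psi(d)}{\omega-d}-\psi'(d)=-\frac{\kappa x}{1-x^2}\cdot\frac{\zeta-x}{1-\zeta x}.
\]
The spike is distant if $x<(1+\kappa)^{-1/2}$. Condition \eqref{crit} reads $\kappa x\le1-(1+\kappa)x^2$, that is, $x\le(1+\kappa)^{-1}$. So there are two thresholds as $d$ increases. The sample eigenvector becomes informative at the first, and its test becomes locally minimax at the second.

\section{Proofs of the main results}\label{proofs}

\subsection{Truncation and preliminary facts}

We use three known results.
\begin{enumerate}
\item[(F1)] (\cite{S95,SC}) For $z\in\Cp$, the equation $\psi(\omega)=z$ has a unique solution $\omega(z)\in\Cp$. The ESD of $\underline{\mb B}$ converges in probability to a compactly supported law $\uF$ with Stieltjes transform $\um=-1/\omega$. The function $\um$ extends continuously to $\R\setminus\{0\}$, where $\uF$ has density $\pi^{-1}\im\um$. If $d\ne0$ lies outside $\supp H$ and $\psi'(d)>0$, then $\psi(d)\notin\supp\uF$ and $\omega(\psi(d))=d$.
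\item[(F2)] (\cite{S89}) Under Assumptions \ref{A1} and \ref{A2}, $\|\mb X\|/\sqrt n\to1+\sqrt c$ in probability.
\item[(F3)] (\cite{BS}) Let the entries be Gaussian and let $\Sig$ be bounded with convergent ESD. Suppose that an open subinterval of $(0,\infty)$ lies, for all large $n$, outside the support of the law $\uF$ computed from $p/n$ and the ESD of $\Sig$. Then each of its compact subintervals is free of sample eigenvalues with probability tending to one.
\end{enumerate}

Put $Q(\omega,\omega')=\int(t-\omega)^{-1}(t-\omega')^{-1}\dd\nu(t)$. From \eqref{psi},
\begin{equation}\label{diff}
\psi(\omega)=\omega+c\int t\dd H+\int\frac{\dd\nu(t)}{\omega-t},\qquad
\frac{\psi(\omega)-\psi(\omega')}{\omega-\omega'}=1-Q(\omega,\omega').
\end{equation}
Hence $\im\psi(\omega)=(1-Q(\omega))\im\omega$, and $\omega(\Cp)=\{\omega\in\Cp:Q(\omega)<1\}$. By the Cauchy--Schwarz inequality, $|\omega(z)-z|\le C$. Also,
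\begin{equation}\label{pos}
\frac{\psi(t)}t=1-Q(t)+c\int\frac{st}{(t-s)^2}\dd H(s)>0\qquad\text{if }t>0\text{ and }Q(t)\le1 .
\end{equation}

\emph{Truncation.} Under Assumption \ref{A1} there are i.i.d.\ variables $\hat x_{ij}$ of mean $0$ and variance $1$ with
\begin{equation}\label{trunc}
\PP(\hat x_{ij}\ne x_{ij})=o(n^{-2}),\qquad \E(\hat x_{ij}-x_{ij})^2\to0,\qquad \E\hat x_{ij}^4=O(\log n).
\end{equation}
To see this, note that $e_n=n^{-1}\E[x^2;|x|>\sqrt n]=o(n^{-2})$, and suppose $e_n>0$. Let $\mathcal E$ be the union of $\{|x|>\sqrt n\}$ and an independent event of probability $e_n$. Then $e_n\le\PP(\mathcal E)\le2e_n$ and $\E[x^2\mid\mathcal E]\le n+1$. On $\mathcal E$, replace $x$ by a normal variable with the same conditional mean and variance. This contributes at most $6(n+1)^2e_n=o(1)$ to the fourth moment, while $\E[x^4;|x|\le\sqrt n]=O(\log n)$.

If $\Sig$ is bounded, we also have
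\begin{equation}\label{B11}
\|\mb B_{11}-\Sig_{11}\|\to0\quad\text{in probability}.
\end{equation}
Indeed, split each entry into a bounded centred part and a centred part of variance at most $\eps^2$. By (F2), the second part changes $\mb B$ by $O(\eps)$ in norm with probability tending to one. The first part gives sub-Gaussian vectors in dimension $M$, whose sample covariance matrix is within $O_P(\sqrt{M/n})$ of its mean \cite[Remark 5.40]{Ver}.

\begin{lemma}\label{lem:pert}
Let $\Sig^0$ be block diagonal, and let $(s_a,\mb e_a)$ and $(t_b,\mb e_b')$ be the eigenpairs of its two blocks. Suppose that the $s_a$ are within $o(1)$ of $J$, that the $t_b$ are within $o(1)$ of $K$, and that $\varrho=\|\Sig-\Sig^0\|_F\to0$. Then
\[
\frac12\|Z-Z_0\|_F^2=\sum_{a,b}\frac{(\mb e_a^*\Sig\mb e_b')^2}{(s_a-t_b)^2}+O(\varrho^3).
\]
\end{lemma}
\begin{proof}
Write $Z$ as the integral of the resolvent over a fixed contour separating $J$ from $K$, and expand around $\Sig^0$. The linear term has zero diagonal blocks and off-diagonal entries $\mb e_a^*\Sig\mb e_b'/(s_a-t_b)$. The remainder has Frobenius norm $O(\varrho^2)$.
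\end{proof}

\subsection{The dual of the obstacle problem}

For real $t$, the function $1/(t-\omega(z))$ maps $\Cp$ to itself, is analytic at infinity, and is asymptotic to $-1/z$ there. So it is the Stieltjes transform of a probability measure $\mu_t$. The supports are uniformly bounded for bounded $t$, and $\mu_0=\uF$. These measures describe the overlaps between population and sample eigenvectors in Ledoit and P\'ech\'e \cite{LP}; compare also Biane's kernels \cite{Bia}. Define
\[
P_f(t)=\frac1t\int f\dd(\mu_t-\mu_0),\qquad e_\omega(l)=\frac{\omega}{l-\psi(\omega)}.
\]
Variances and bilinear covariances of functions of $l$ are taken under $\mu_0$. If $\omega$ and $\omega'$ are large, or close to a distant spike outside $K$, then the definition of $\mu_t$ and \eqref{diff} give, for $t\in K$,
\begin{equation}\label{gen}
\int e_\omega\dd\mu_0=-1,\qquad P_{e_\omega}(t)=\frac1{t-\omega},\qquad
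\Cov(e_\omega,e_{\omega'})=\frac{Q(\omega,\omega')}{1-Q(\omega,\omega')}.
\end{equation}

\begin{lemma}\label{lem:iso}
The map $f\mapsto P_f$ is a bijection from polynomials modulo constants onto polynomials, and $\|P_f\|_\nu^2=\Var f$.
\end{lemma}
\begin{proof}
Near infinity, $e_\omega=-\sum_{j\ge0}f_j\,\omega^{-j}$, where $f_j$ is a monic polynomial of degree $j$. By \eqref{gen}, $P_{f_{j+1}}(t)=t^j$. The divided differences of $(t-\omega)^{-1}$ are $(-1)^r\prod_{i=0}^r(t_i-\omega)^{-1}$. Hence, for large $\omega$ and $\omega'$, the bilinear form of \eqref{norm} at $(t-\omega)^{-1}$ and $(t-\omega')^{-1}$ equals $\sum_{r\ge0}Q(\omega,\omega')^{r+1}$. This is $\Cov(e_\omega,e_{\omega'})$. Comparing coefficients finishes the proof.
\end{proof}

For a finite positive measure $\sigma$ on $K$, put
\[
I_\nu(\sigma)=\sup_{P\ne0}\frac{\bigl(\int tP(t)\dd\sigma(t)\bigr)^2}{\|P\|_\nu^2},\qquad \mu_\sigma=\int\mu_t\dd\sigma(t).
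\]
By \eqref{norm}, $I_\nu(\sigma)$ decreases as $\nu$ increases. We have $\int tP_f\dd\sigma=\int f\dd(\mu_\sigma-|\sigma|\mu_0)$, and compactly supported measures are determined by their moments. So Lemma \ref{lem:iso} shows that $I_\nu(\sigma)$ is finite exactly when $\mu_\sigma=h_\sigma\mu_0$ with $h_\sigma\in L^2(\mu_0)$. In that case
\begin{equation}\label{energy}
I_\nu(\sigma)=\int h_\sigma^2\dd\mu_0-|\sigma|^2 .
\end{equation}

\begin{lemma}\label{lem:dual}
Let Assumption \ref{A4} hold. For every $d\in J$ and $\eps>0$, there are a positive measure $\sigma$ on $K$ and $\delta>0$ such that
\[
d\int\frac{t\dd\sigma(t)}{(d-t)^2}=V(d),\qquad I_{(1-\delta)\nu}(\sigma)<2V(d)+\eps .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: separation.} In $C(K)$, the convex set $\{P|_K:2d^2\|P\|_\nu^2<V(d)\}$ is disjoint from the open convex set $\{h:h>(d-t)^{-2}\}$. By the Hahn--Banach theorem, a nonzero measure $t\dd\sigma(t)$ separates them, and it must be positive. The separation gives
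\[
\Bigl(\frac{V(d)I_\nu(\sigma)}{2d^2}\Bigr)^{1/2}\le\int\frac{t\dd\sigma(t)}{(d-t)^2}.
\]
After normalizing $\sigma$ as in the statement, we get $I_\nu(\sigma)\le2V(d)$.

\emph{Step 2: $\sigma$ is carried by $\{Q>1\}$.} Let $t\in K$ with $Q(t)\le1$, and put $z_y=\psi(t+\ii y)$ for $0<y<1$. Then $z_y\in\Cp$ and $\omega(z_y)=t+\ii y$. By dominated convergence, $(z_y-\psi(t))/(\ii y)\to1-Q(t)$ as $y\to0$. By \eqref{pos} and (F1), $\psi(t)$ belongs to the set $\{l\ne0:\im\omega(l)=0\}$, which is $\mu_0$-null.

If $Q(t)<1$, then $z_y\to\psi(t)$ nontangentially, and
\[
\mu_t(\{\psi(t)\})=\lim_{y\to0}\frac{\psi(t)-z_y}{t-\omega(z_y)}=1-Q(t)>0 .
\]
Since $\mu_\sigma\ll\mu_0$, it follows that $\sigma\{Q<1\}=0$.

Suppose next that $Q(t)=1$ and $\sigma(\{t\})>0$. Then $\mu_t$ has a density in $L^2(\mu_0)$. We have $\eta:=\im z_y=y\,(Q(t)-Q(t+\ii y))\ge y^3/C$. The functions $g_y(l)=y\eta\,|l-z_y|^{-2}$ satisfy
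\[
\int g_y\dd\mu_t=y\im\frac1{t-\omega(z_y)}=1,\qquad
\int g_y^2\dd\mu_0\le\frac{y^2}{\eta}\im\um(z_y)\le\frac{y^3}{\eta t^2}\le C .
\]
They tend to zero $\mu_0$-almost everywhere, hence weakly in $L^2(\mu_0)$. This is a contradiction. So $\sigma$ has no atom in $\{Q=1\}$, and Assumption \ref{A4} completes the step.

\emph{Step 3: decreasing $\nu$.} The function $Q$ is lower semicontinuous. Restricting $\sigma$ to a large compact set $K'\subset K\cap\{Q>1\}$ and renormalizing changes \eqref{energy} arbitrarily little, by monotone convergence. So we may assume that $\sigma$ is supported in $K'$. Let $\omega_\delta$ be the function $\omega$ for the ratio $(1-\delta)c$. For small $\delta\ge0$ we have $(1-\delta)Q>1$ on a fixed complex neighbourhood of $K'$, and $\omega_\delta$ avoids this neighbourhood. The corresponding measure $\mu_\sigma$ thus has a bounded Stieltjes transform and is absolutely continuous. By (F1) and \eqref{energy},
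\[
I_{(1-\delta)\nu}(\sigma)+|\sigma|^2=\frac1\pi\int|\omega_\delta(l)|^2\im\omega_\delta(l)
\Bigl(\int\frac{\dd\sigma(t)}{|t-\omega_\delta(l)|^2}\Bigr)^2\dd l .
\]
The integrands are uniformly bounded and vanish outside a fixed interval. Fix $l\ne0$, and let $\omega_*$ be a limit point of $\omega_\delta(l)$ as $\delta\to0$. If $\omega_*$ is real, the integrand tends to zero along that subsequence. Otherwise $\psi(\omega_*)=l$, so $Q(\omega_*)=1$ and $Q(\omega_*+\ii y)<1$ for $y>0$. Then $\omega(\psi(\omega_*+\ii y))=\omega_*+\ii y$, and letting $y\to0$ gives $\omega_*=\omega(l)$. The reverse Fatou lemma now yields $\limsup_{\delta\to0}I_{(1-\delta)\nu}(\sigma)\le I_\nu(\sigma)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

We use Gaussian priors, as is usual in sharp minimax testing \cite{Erm,IS}. When the eigenvectors of $\Sig_{22}$ are unknown, a symmetry hides the whole signal except for its diagonal in the sample eigenbasis. The next lemma bounds this diagonal. Its proof follows the averaging idea of quantum ergodicity \cite{Zel} and needs no regularity of $H$. Stronger estimates under regularity conditions are given in \cite{LinPan}.

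\begin{lemma}\label{lem:qe}
Let $\mb z_1,\dots,\mb z_q$ be independent standard Gaussian vectors in $\R^n$, with $q/n\to c$. Let $\lambda_i\in K$ have empirical distribution tending to $H$. Let $0\le\phi_i\le C$, with $n^{-1}\sum_i\phi_i\delta_{\lambda_i}\to\sigma$ weakly. Put
\[
\mb W=\frac1n\sum_i\lambda_i\mb z_i\mb z_i^*,\qquad \mb A=\frac1n\sum_i\phi_i\mb z_i\mb z_i^*,
\]
and let $\mb u_1,\dots,\mb u_n$ be an orthonormal eigenbasis of $\mb W$. Then
\[
\frac1n\sum_j\bigl(\mb u_j^*\mb A\mb u_j-|\sigma|\bigr)^2\le I_\nu(\sigma)+o_P(1).
\]
\end{lemma}
\begin{proof}
Assume that $I_\nu(\sigma)$ is finite. Fix $z=x+\ii\eta$ with $0<\eta\le1$. Put $\omega=\omega(z)$, $\mb R=(\mb W-z)^{-1}$, $\rho_{ij}=\mb z_i^*\mb R\mb z_j/n$, and
\[
\Psi_n(z)=\frac1n\tr(\mb R\mb A\overline{\mb R}\mb A)=\frac1n\sum_{i,j}\phi_i\phi_j|\rho_{ij}|^2 .
\]
For $i\ne j$, define $\rho'_{ii},\rho'_{ij},\rho'_{jj}$ in the same way after removing the terms $i$ and $j$ from $\mb W$. The Woodbury formula gives
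\[
\rho_{ij}=\frac{\rho'_{ij}}{(1+\lambda_i\rho'_{ii})(1+\lambda_j\rho'_{jj})-\lambda_i\lambda_j(\rho'_{ij})^2}.
\]
The denominator is a product of two factors of the form $1+\mb r^*(\mb C-z)^{-1}\mb r$ with $\mb C\ge0$, each of modulus at least $\eta/|z|$. By (F1) it equals $(1+\lambda_i\um)(1+\lambda_j\um)+o_P(1)$. The variable $n|\rho'_{ij}|^2$ is bounded in $L^2$, and its mean tends to $\im\um/\eta$. Removing a single term treats $\rho_{ii}$ in the same way. So, uniformly in $i\ne j$,
\begin{equation}\label{rho}
\E\Bigl|\rho_{ii}-\frac1{\lambda_i-\omega}\Bigr|^2=o(1),\qquad
n\,\E|\rho_{ij}|^2=\frac{\im\um}{\eta}\,\frac{|\omega|^4}{|\lambda_i-\omega|^2|\lambda_j-\omega|^2}+o(1).
\end{equation}
The Gaussian Poincar\'e inequality shows that the variance of $\Psi_n(z)$ tends to zero. Write $\mathsf P\mu(z)=\im\int(l-z)^{-1}\dd\mu(l)$. Then $\mathsf P\mu_0=\im\um$ and $\mathsf P\mu_\sigma/\mathsf P\mu_0=|\omega|^2\int|t-\omega|^{-2}\dd\sigma$. Since $\phi_i\le C\lambda_i$, we obtain
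\[
\eta\Psi_n(z)\le C\eta\,Q(\omega)+\frac{(\mathsf P\mu_\sigma(z))^2}{\mathsf P\mu_0(z)}+o_P(1)
\le\frac{C\eta}{1+x^2}+\mathsf P(h_\sigma^2\mu_0)(z)+o_P(1).
\]
The last step uses $Q(\omega)<1$, $|\omega-z|\le C$ and the Cauchy--Schwarz inequality, and $C$ does not depend on $z$. With probability tending to one, $\mb W$ and $\mb A$ are bounded in norm, and then $\Psi_n(z)\le C_\eta/(1+x^2)$. So the bound may be integrated over $x$. If $l_j$ are the eigenvalues of $\mb W$, a residue calculation gives
\[
\frac\eta\pi\int\Psi_n(x+\ii\eta)\dd x=\frac1n\sum_{j,k}\frac{4\eta^2(\mb u_j^*\mb A\mb u_k)^2}{(l_j-l_k)^2+4\eta^2}
\ge\frac1n\sum_j(\mb u_j^*\mb A\mb u_j)^2 .
\]
The right side is therefore at most $C\eta+\int h_\sigma^2\dd\mu_0+o_P(1)$. Since $\eta$ is arbitrary and $n^{-1}\tr\mb A\to|\sigma|$ in probability, \eqref{energy} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
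\emph{Step 1: the priors.} Choose coordinates in which $Z_0$ projects onto the first $M$ axes. Choose $d_1,\dots,d_M\in J$ with empirical distribution tending to $G$, and fix $\eps\in(0,1)$. By Lemma \ref{lem:dual}, scaling and compactness, there are a partition $J_1,\dots,J_L$ of $J$, nonzero measures $\sigma_1,\dots,\sigma_L$ and $\delta\in(0,\eps)$ such that, for $d\in J_\ell$,
\begin{equation}\label{choice}
\Bigl|d\int\frac{t\dd\sigma_\ell}{(d-t)^2}-\frac{\tau V(d)}{\bar V}\Bigr|\le\eps,\qquad
I_{(1-\delta)\nu}(\sigma_\ell)\le\frac{2\tau^2V(d)}{\bar V^2}+\eps .
\end{equation}
Let $q=p-M$, and split $\{1,\dots,q\}$ into groups $0,1,\dots,L$ with limiting proportions $1-\delta,\delta/L,\dots,\delta/L$. Choose $\lambda_i\in K$ with limiting distribution $H$ in group $0$ and $\sigma_\ell/|\sigma_\ell|$ in group $\ell$. Let $\phi_{i\ell}$ vanish outside group $\ell$ and be constant on it, with $\sum_i\phi_{i\ell}=n|\sigma_\ell|$. The limiting distribution of all the $\lambda_i$ dominates $(1-\delta)H$. So Lemma \ref{lem:qe} applies to the matrix $\mb A_\ell$ formed with the weights $\phi_{i\ell}$, with the upper bound $I_{(1-\delta)\nu}(\sigma_\ell)$.

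Put $a_n=(Mn)^{-1/2}$ and $\Lam=\diag(\lambda_i)$, and define $\ell(k)$ by $d_k\in J_{\ell(k)}$. Take independently a standard Gaussian $q\times n$ matrix $\mb Y$ with rows $\mb z_i^*$, standard Gaussian vectors $\mb g_k\in\R^n$, a Haar matrix $\mb O\in O(q)$, and vectors $\boldsymbol\beta_k\in\R^q$ with independent entries $\beta_{ik}\sim\mathcal N(0,a_n\phi_{i\ell(k)}/n)$. Under both priors, the last $q$ rows of the data matrix are $\mb O\Lam^{1/2}\mb Y$. The $k$th row, for $k\le M$, is $\sqrt{d_k}\,\mb y_k^*$, where
\[
\mb y_k=(1+a_n|\sigma_{\ell(k)}|)^{1/2}\mb g_k\ \text{ under the null prior},\qquad
\mb y_k=\mb g_k+\mb Y^*\boldsymbol\beta_k\ \text{ under the alternative prior}.
\]
Given $\mb O$ and the $\boldsymbol\beta_k$, the observations are i.i.d.\ centred Gaussian vectors. Under the null prior, $Z=Z_0$. Under the alternative prior, put $\Sig^0=\diag(d_1,\dots,d_M,\mb O\Lam\mb O^*)$. Then $\|\Sig-\Sig^0\|_F^2=O_P(Ma_n)$, and $Ma_n=\sqrt{M/n}\to0$. Lemma \ref{lem:pert}, Chebyshev's inequality and \eqref{choice} give
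\begin{equation}\label{sep}
\Delta_n=\frac1{Ma_n}\sum_{i,k}\frac{d_k\lambda_i\beta_{ik}^2}{(d_k-\lambda_i)^2}+o_P(1),\qquad
|\Delta_n-\tau|\le\eps+o_P(1).
\end{equation}

\emph{Step 2: random signs.} Let $\mb U=(\mb u_1,\dots,\mb u_n)$ diagonalize $\mb W=\mb Y^*\Lam\mb Y/n$. Let $\mb D$ be a diagonal matrix of independent uniform signs and let $\mb O'\in O(n)$ be Haar, both independent of everything else. Then $\mb Y\mb U\mb D\mb O'$ has the law of $\mb Y$, so we may use it in place of $\mb Y$ in the data. The Gram matrix of the columns of $\Lam^{1/2}\mb Y\mb U\mb D$ is diagonal and does not depend on $\mb D$. Because $\mb O$ is Haar, it follows that given $(\mb Y,\mb O')$ the last $q$ rows are independent of the first $M$ rows, with the same law under both priors.

Given $(\mb Y,\mb O')$, any test is thus a randomized test based on $(\mb O'\mb y_k)_{k\le M}$. The two laws of these vectors are
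\[
\PP_0=\bigotimes_k\mathcal N\bigl(0,(1+a_n|\sigma_{\ell(k)}|)\mb I\bigr),\qquad
\PP_1=\E_{\mb D}\bigotimes_k\mathcal N(0,\mb I+\mb D\mb F_k\mb D),
\]
where $\mb F_k=a_n\mb U^*\mb A_{\ell(k)}\mb U$. With probability tending to one, $\|\mb F_k\|\le Ca_n$ for all $k$, and hence $\sum_k\|\mb F_k\|_F^2\le C$. We work on this event.

Let $\bar{\mb F}_k$ be the diagonal part of $\mb F_k$, and let $\bar\PP_1=\bigotimes_k\mathcal N(0,\mb I+\bar{\mb F}_k)$. For small symmetric $\mb F,\mb F'$, the densities of $\mathcal N(0,\mb I+\mb F)$ and $\mathcal N(0,\mb I+\mb F')$ with respect to $\mathcal N(0,\mb I)$ have inner product $\det(\mb I-\mb F\mb F')^{-1/2}$. For the product laws considered here, the inner products are therefore of the form $\exp(\frac12\sum_k\tr\mb F_k'\mb F_k''+O(a_n^2))$.

If one of the two families is $(\bar{\mb F}_k)$, the sum of traces is $\sum_k\|\bar{\mb F}_k\|_F^2$. For the families $(\mb D\mb F_k\mb D)$ and $(\mb D'\mb F_k\mb D')$ with independent $\mb D,\mb D'$, there is the additional term
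\[
\sum_{i\ne j}\epsilon_i\epsilon_jw_{ij},\qquad w_{ij}=\sum_k(\mb F_k)_{ij}^2,
\]
where the $\epsilon_i$ are independent uniform signs. Since $w_{ij}\le C/n$ and $\sum w_{ij}\le C$, this term is bounded and has second moment $O(1/n)$. Expanding the square shows that the $L^2$ distance between the densities of $\PP_1$ and $\bar\PP_1$ tends to zero. So does their total variation distance.

\emph{Step 3: the power bound.} The laws $\bar\PP_1$ and $\PP_0$ are products of centred normal laws. Write their variance ratios as $1+b_{jk}$. Then $\max|b_{jk}|\to0$, and by Lemma \ref{lem:qe} and \eqref{choice},
\[
s_n^2:=\frac12\sum_{j,k}b_{jk}^2\le\frac1{2M}\sum_kI_{(1-\delta)\nu}(\sigma_{\ell(k)})+o_P(1)\le\frac{\tau^2}{\bar V}+\eps+o_P(1).
\]
By Lindeberg's theorem, the log-likelihood ratio is asymptotically $\mathcal N(\mp s_n^2/2,s_n^2)$ under the two laws. Let $\mathcal R(u)=\Phi\bigl(\Phi^{-1}(u)+(\tau^2/\bar V+\eps)^{1/2}\bigr)$. By the Neyman--Pearson lemma, every test of conditional size $u$ has conditional power at most $\mathcal R(u)+o_P(1)$, uniformly over tests. Since $\mathcal R$ is concave, the same bound, with error $o(1)$, holds for the size and power averaged over the priors.

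Finally let $\eps=\eps_n\to0$ so slowly that all the error terms above still vanish. Matrices in the support of the null prior then form sequences in $\mathcal S$, so the averaged size is at most $\alpha+o(1)$. By \eqref{sep} and Weyl's inequality, the alternative prior gives probability $1-o(1)$ to a set on which Assumption \ref{A3} and $\Delta_n\to\tau$ hold uniformly. In this set, choose a matrix at which the power does not exceed its conditional average.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:test} and \ref{thm:main}(b)}

Consider a multigraph without loops in which every vertex has degree at least two. Attach a summation index to each vertex and a matrix $\mb C_e$ to each oriented edge. The \emph{graph sum} is the sum, over all indices, of the product of the corresponding entries. An \emph{isolated pair} is a connected component with two vertices and two edges.

\begin{lemma}\label{lem:graph}
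The modulus of the graph sum is at most $\prod_e\|\mb C_e\|_F$. For any one edge $e$ that is not in an isolated pair, the factor $\|\mb C_e\|_F$ may be replaced by $\|\mb C_e\|$.
\end{lemma}
\begin{proof}
If every index occurs in at least two factors, the sum is bounded by the product of their $\ell^2$ norms. This follows by summing one index at a time with the Cauchy--Schwarz inequality, and it proves the first claim. If both ends of $e$ have degree at least three, bound its entries by $\|\mb C_e\|$ and apply this to the other factors. Otherwise sum over an end of degree two. This merges $e$ with another edge $e'$ into a matrix of Frobenius norm at most $\|\mb C_e\|\|\mb C_{e'}\|_F$. If the two edges were parallel, only the diagonal of this matrix occurs. Its index then occurs in a further factor, because the pair is not isolated. In both cases the first bound applies.
\end{proof}

\begin{lemma}\label{lem:clt}
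Let Assumptions \ref{A1} and \ref{A2} hold and let $\Sig$ be bounded. Let $\Sig_{11}$ and $\Sig_{22}$ have eigenpairs $(s_a,\mb e_a)$ and $(t_b,\mb e_b')$, and suppose that their ESDs converge to some laws $G$ and $H$. Then, for every fixed polynomial $P$,
\[
\T(P)=\sum_{a,b}P(s_a,t_b)(\mb e_a^*\Sig\mb e_b')^2+\sqrt{M/n}\;Y_n+o_P\bigl(\sqrt{M/n}+\|\Sig_{21}\|_F^2\bigr),
\]
where $Y_n$ converges in distribution to $\mathcal N(0,v(P))$.
\end{lemma}
\begin{proof}
\emph{Step 1: expansion.} By \eqref{trunc}, we may use the entries $\hat x_{ij}$. Let $\boldsymbol\xi_i$ be the columns of the resulting matrix. Substitute $\mb x_i\mb x_i^*=\Sig+\mb T\mb E_i\mb T^*$, where $\mb E_i=\boldsymbol\xi_i\boldsymbol\xi_i^*-\mb I$. The constant term is the displayed sum. Every other term has the form
\[
\mathcal C=\frac{(n-s)!}{n!}\sum_{i_1,\dots,i_s\ \mathrm{distinct}}\tr(\mb E_{i_1}\mb C_1\cdots\mb E_{i_s}\mb C_s),
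\]
with deterministic matrices $\mb C_a$ of bounded norm. There are three kinds of matrices. A \emph{thin} one is $\mb T^*Z_0\Sig_{11}^jZ_0\mb T$; it has rank at most $M$ and Frobenius norm $O(\sqrt M)$. A \emph{wide} one is $\mb T^*(\mb I-Z_0)\Sig_{22}^k(\mb I-Z_0)\mb T$, with Frobenius norm $O(\sqrt n)$. A \emph{mixed} one contains a factor $\Sig_{21}$ or $\Sig_{12}$, and has Frobenius norm $O(\|\Sig_{21}\|_F)$.

Consider the expectation of a product of such terms, each with $s\ge2$. Every observation that occurs must occur in at least two of them. The moment--cumulant formula partitions the coordinate indices of each observation into blocks of size at least two. Taking the blocks as vertices and the matrices as edges gives a graph sum. There are no loops, because the observations within a term are distinct.

In $\E\mathcal C^2$ there are boundedly many graph sums, with prefactor $O(n^{-s})$. Each observation gives either two vertices of degree two, or one vertex of degree four with a coefficient $O(\log n)$.

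If $\mathcal C$ contains a mixed matrix, Lemma \ref{lem:graph} gives $\E\mathcal C^2\le C(\log n)^s\|\Sig_{21}\|_F^2/n$. For $s=1$ this is the usual variance bound for a quadratic form. Such terms are negligible, since $\sqrt{M/n}+\|\Sig_{21}\|_F^2\ge2n^{-1/4}\|\Sig_{21}\|_F$. Every other term contains a thin and a wide matrix. If it contains at least two thin matrices, we use the second part of Lemma \ref{lem:graph} whenever there is a vertex of degree four, and get
\[
\E\mathcal C^2\le C(M/n)^2\bigl(1+(\log n)^sM^{-1/2}\bigr)=o(M/n).
\]
The remaining terms have one thin matrix and $s-1\ge1$ wide ones. We call them \emph{leading}, and define $\sqrt{M/n}\,Y_n$ to be their sum.

\emph{Step 2: reduction to bounded entries.} Choose a bounded standardized function $x'_{ij}$ of $x_{ij}$ with $\E(\hat x_{ij}-x'_{ij})^2\le\eps^2$ for large $n$. Replace the vectors $\boldsymbol\xi$ by $\boldsymbol\xi'$ at one position at a time. The change in a leading term is a finite sum of terms of the same form, with centred outer products in place of the $\mb E_i$, in which one vector is $\boldsymbol\xi-\boldsymbol\xi'$. In the second moment of such a term, the graphs with all degrees equal to two have coefficient $O(\eps^2)$. A vertex of degree four always meets a wide edge, and so gains a factor $n^{-1/2}$ by Lemma \ref{lem:graph}. Hence $Y_n$ changes by $O(\eps)+o(1)$ in $L^2$. It is therefore enough to treat bounded entries.

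\emph{Step 3: moments.} Take a product of leading terms, each multiplied by $\sqrt{n/M}$, with lengths summing to $S$. By Lemma \ref{lem:graph}, each choice of observations contributes $O(n^{-S/2})$. So only the choices in which every observation occurs exactly twice survive. A wide edge outside an isolated pair gains a factor $n^{-1/2}$. An isolated pair of a wide and a thin edge has value $O(M)$, and gains a factor $\sqrt{M/n}$. Thus all wide edges must form isolated pairs among themselves.

The wide edges of a leading term form a path through all its observations. If one of them is paired with an edge of another term, then so is the next one, because their common observation belongs to these two terms only. Hence the terms are matched in pairs whose paths coincide, in the same or in the opposite direction. The two thin edges must then form an isolated pair as well. This is Wick's formula, so $Y_n$ is asymptotically normal with mean zero.

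It remains to find the variance. The leading terms of $\T_{jk}$ of length $r+2$ have a thin matrix with exponent $j$, and wide matrices with exponents $k_0+\dots+k_r=k-r$. An isolated pair of thin edges contributes $\tr\Sig_{11}^{j+j'+2}=M(\int s^{j+j'+2}\dd G+o(1))$. An isolated pair of wide edges contributes $\tr\Sig_{22}^{k_i+k_i'+2}=n(\int t^{k_i+k_i'}\dd\nu+o(1))$. Finally, $\sum t_0^{k_0}\cdots t_r^{k_r}$ is the divided difference of $t^k$. It is symmetric, so the two directions contribute equally. Summing over $r$ gives $v(P)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Let $P_N$ be the unique minimizer of $v(P)+|P|^2/N$ under the constraints that define $\hat P$, and put $V_N=v(P_N)$. Clearly $V_N\ge\bar V$, and $\limsup_NV_N\le v(P)$ for each fixed $P$ satisfying \eqref{obst2}.

Given $\eps>0$, each point of $J$ has a neighbourhood and a polynomial $R$ such that $R(t)>(s-t)^{-2}$ on $K$ and $2s^2\|R\|_\nu^2<V(s)+\eps$ for all $s$ in that neighbourhood. Take a finite continuous partition of unity $(\chi_i)$ on $J$ subordinate to these neighbourhoods. By convexity, $\sum_i\chi_i(s)R_i(t)$ satisfies both strict inequalities for all $s\in J$. They persist when the $\chi_i$ are replaced by close polynomials. Hence $V_N\to\bar V$.

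By passing to subsequences, it suffices to consider three cases.

First suppose that $\|\Sig_{21}\|_F$ is bounded away from zero. Along a further subsequence the ESDs of the blocks converge, and Lemma \ref{lem:clt} gives $\T_{00}=\|\Sig_{21}\|_F^2(1+o_P(1))$. So rule (ii) rejects with probability tending to one.

Otherwise $\|\Sig_{21}\|_F\to0$, and the eigenvalues of the two diagonal blocks match those of $\Sig$ uniformly up to $o(1)$. The second case is that some eigenvalue of $\Sig_{11}$ approaches $K$. Then rule (iii) rejects with probability tending to one, by \eqref{B11}.

In the third case, which includes $H_0$, the spectra of $\Sig_{11}$ and $\Sig_{22}$ approach $J$ and $K$, and their ESDs tend to $G$ and $H$. By \eqref{B11}, (F1) and (F2), the coefficients of $\hat v$ tend to those of $v$ in probability. The constraint set is fixed, closed and convex, and the limiting objective is positive definite. So $\hat P\to P_N$ and $\hat v(\hat P)\to V_N$ in probability. Lemma \ref{lem:pert} shows that $\|\Sig_{21}\|_F$ and $\|Z-Z_0\|_F$ have the same order. Lemma \ref{lem:clt}, applied to monomials, then gives $\sqrt{n/M}\,\T(\hat P-P_N)=o_P(1+\Delta_n)$. Applying it to $P_N$, and using \eqref{obst2} and Lemma \ref{lem:pert}, we obtain
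\[
\sqrt{n/M}\,\T(\hat P)\ge\Delta_n+Y_n+o_P(1+\Delta_n),
\]
where $Y_n$ tends in distribution to $\mathcal N(0,V_N)$. This proves the power bound. Under $H_0$ we have $\Sig_{21}=0$, so the display is an equality with $\Delta_n=0$, and rules (ii) and (iii) reject with vanishing probability. The size therefore tends to $\alpha$.
\end{proof}

Theorem \ref{thm:main}(b) follows by taking $N$ large.

\subsection{Proof of Theorem \ref{thm:ev}}

Let $f_d=\partial_\omega e_\omega|_{\omega=d}$. Differentiating \eqref{gen} gives
\begin{equation}\label{fd}
\int f_d\dd\mu_0=0,\qquad P_{f_d}(t)=\frac1{(d-t)^2}\ \text{ on }K,\qquad 2d^2\Var f_d=\Vev(d).
\end{equation}

Since $\Delta_n$ is bounded, $\|\Sig_{21}\|^2=O(n^{-1/2})$ and $\Sig_{11}\to d$. The eigenvalues $\lambda_i$ of $\Sig_{22}$ approach $K$, and their ESD tends to $H$. Work in an eigenbasis of $\Sig_{22}$. By Gaussian regression, the data matrix has lower block $\Lam^{1/2}\mb Y$ and first row $\sqrt{d'}\,\mb y^*$. Here $\mb y=\mb g+\mb Y^*\boldsymbol\beta$, the arrays $\mb g$ and $\mb Y$ are independent and standard Gaussian, $d'\to d$, and $\boldsymbol\beta=(d'\Lam)^{-1/2}\Sig_{21}$. Lemma \ref{lem:pert} gives
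\begin{equation}\label{drift}
\sqrt n\;d\sum_i\frac{\lambda_i\beta_i^2}{(d-\lambda_i)^2}\to\tau .
\end{equation}

Put $\mb W=\mb Y^*\Lam\mb Y/n$, $\mb R=(\mb W-z)^{-1}$, $m_n(z)=n^{-1}\tr\mb R$ and $\gamma(z)=n^{-1}\mb y^*\mb R\mb y$. The function \eqref{psi} computed from $\Lam$ converges to $\psi$ near $d$, together with its derivative. By (F1), (F3) and \eqref{pos}, a fixed disc around $\psi(d)$ contains no eigenvalue of $\mb W$, with probability tending to one. Uniformly on a smaller disc,
\begin{equation}\label{D}
D(z):=\gamma(z)-m_n(z)=\frac{\mb g^*\mb R\mb g-\tr\mb R}{n}+\sum_i\frac{\beta_i^2}{\lambda_i-\omega(z)}+o_P(n^{-1/2}),
\end{equation}
and $D=O_P(n^{-1/2})$.

To see this, condition on $\mb Y$. The first term on the right has second moment $O(1/n)$, and the cross term $2n^{-1}\mb g^*\mb R\mb Y^*\boldsymbol\beta$ has second moment $O(\|\boldsymbol\beta\|^2/n)$. Cauchy's formula makes these bounds uniform. The remaining term is $\sum_{i,j}\beta_i\beta_j\rho_{ij}$, in the notation of Lemma \ref{lem:qe}, and it is $O(\|\boldsymbol\beta\|^2)$ on the disc. The $\rho_{ij}$ with $i<j$ are orthogonal in $L^2$, because the sign of any row of $\mb Y$ can be changed. So \eqref{rho} identifies this term at nonreal $z$, and Vitali's theorem makes the convergence uniform. By Cauchy's formula, \eqref{D} may also be differentiated.

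We have
\[
\det(\underline{\mb B}-z)=(1+d'\gamma(z))\det(\mb W-z),\qquad
\mb v_0^*(\mb B-z)^{-1}\mb v_0=-\frac1{z(1+d'\gamma(z))}.
\]
The limit $1+d\,\um$ of $1+d'\gamma$ has a simple zero at $\psi(d)$. So there is exactly one eigenvalue $\hat l$ near $\psi(d)$, it converges to $\psi(d)$, and its residue is
\[
\langle\mb v_0,\mb f\rangle^2=\frac1{\hat l\,d'\gamma'(\hat l)}=-\frac{\gamma(\hat l)}{\hat l\,\gamma'(\hat l)}.
\]
By interlacing, $\hat m-m_n=O_P(1/n)$ uniformly near $\psi(d)$. At $z=\psi(d)$ we have $\um=-1/d$ and $\um'=1/(d^2\psi'(d))$. Therefore
\[
\T_{\mathrm{ev}}=\sqrt n\Bigl(\frac{D'}{\um'}-\frac{D}{\um}\Bigr)(\psi(d))+o_P(1)
=\sqrt n\;d\;\partial_\omega\bigl[\omega D(\psi(\omega))\bigr]_{\omega=d}+o_P(1).
\]
By \eqref{drift} and \eqref{D}, this equals
\[
\tau+\frac d{\sqrt n}\bigl(\mb g^*f_d(\mb W)\mb g-\tr f_d(\mb W)\bigr)+o_P(1).
\]
Lindeberg's theorem, conditionally on $\mb W$, and \eqref{fd} complete the proof. \qed

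\subsection{Proofs of Theorem \ref{thm:crit} and Corollary \ref{cor:crit}}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
\emph{Step 1: a positivity criterion.} On a real neighbourhood of $\psi(d)$, the function $\omega$ is real analytic and avoids $K\cup\{0\}$. So the measures $\mu_t$ with $t\in K\cup\{0\}$ are supported in a common compact set that does not contain $\psi(d)$. Choose polynomials $g_j$ tending to $f_d$ uniformly on this set. By Lemma \ref{lem:iso} and \eqref{fd}, $P_{g_j}\to(d-t)^{-2}$ uniformly on $K$, and $2d^2\|P_{g_j}\|_\nu^2\to\Vev(d)$. Adding vanishing constants makes these polynomials admissible in \eqref{V}. Hence $V(d)\le\Vev(d)$.

Define a linear functional on polynomials by $\mathcal L(P_f)=\Cov(f_d,f)$. Suppose that $\mathcal L(P_f)<0$ for some $P_f$ that is nonnegative on $K$. Then $\Var(f_d+\eps f)<\Var f_d$ for small $\eps>0$, and the same approximation, applied to $f_d+\eps f$, gives $V(d)<\Vev(d)$.

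If there is no such $P_f$, then by the Riesz theorem $\mathcal L$ is integration against a positive measure $\vartheta$ on $K$. Every admissible $P$ then satisfies
\[
(\Var f_d)^{1/2}\|P\|_\nu\ge\mathcal L(P)\ge\int\frac{\dd\vartheta(t)}{(d-t)^2}=\lim_j\mathcal L(P_{g_j})=\Var f_d ,
\]
so $V(d)=\Vev(d)$. Thus equality holds exactly when $\mathcal L$ is a positive measure on $K$.

\emph{Step 2: the generating function.} Put
\[
S(\omega)=\int\frac{\dd\nu(t)}{(d-t)^2(t-\omega)},\qquad \Theta(\omega)=(d-\omega)S(\omega).
\]
Then $1-Q(d,\omega)=\psi'(d)+\Theta(\omega)$ and $\partial_dQ(d,\omega)=S(\omega)$. By \eqref{diff}, condition \eqref{crit} says that $|\Theta|\le\psi'(d)$ on $\Cp$. By \eqref{gen}, for large $\omega$,
\[
-\sum_{j\ge0}\frac{\mathcal L(t^j)}{\omega^{j+1}}=\Cov(f_d,e_\omega)=\frac{S(\omega)}{(\psi'(d)+\Theta(\omega))^2}=:s(\omega).
\]
So we must decide when $s$ is the Stieltjes transform of a positive measure on $K$.

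The function $S$ is the Stieltjes transform of a compactly supported positive measure of mass $q_2$. By the Nevanlinna representation,
\[
-\frac1{S(\omega)}=\frac\omega{q_2}+b_1+\int\frac{\dd\tilde\nu(t)}{t-\omega}
\]
for a finite positive measure $\tilde\nu$ and a real constant $b_1$. Expanding $(d-\omega)^2$ in powers of $t-\omega$ gives
\[
(d-\omega)^2S(\omega)=-q_2\omega+b_2+\int\frac{\dd\nu(t)}{t-\omega}
\]
with $b_2$ real. Hence, for every $\lambda\in\mathbb C$,
\begin{equation}\label{N}
N_\lambda(\omega):=-\frac{(\lambda+\Theta(\omega))(\bar\lambda+\Theta(\omega))}{S(\omega)}
=\frac{|\lambda+q_2|^2}{q_2}\,\omega+b_\lambda+\int\frac{\dd(|\lambda|^2\tilde\nu-\nu)(t)}{t-\omega},
\end{equation}
with $b_\lambda$ real. Note that $N_{\psi'(d)}=-1/s$.

\emph{Step 3: necessity.} If $s$ is the transform of a positive measure, then $-1/s$ maps $\Cp$ to itself. By \eqref{N} and Stieltjes inversion, $\psi'(d)^2\tilde\nu\ge\nu$. For $|\lambda|>\psi'(d)$, the measure in \eqref{N} is then positive and nonzero, so $N_\lambda$ has no zero in $\Cp$. Thus $\Theta$ never takes the value $-\lambda$ there, which is \eqref{crit}.

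\emph{Step 4: sufficiency.} If \eqref{crit} holds, then $S$ is bounded on $\Cp$. So $\nu$ has the density $\pi^{-1}(d-t)^2\im S(t+\ii0)$. The absolutely continuous part of $\tilde\nu$ has the density $\pi^{-1}\im S(t+\ii0)/|S(t+\ii0)|^2$. The boundary values of \eqref{crit} therefore give $\psi'(d)^2\tilde\nu\ge\nu$. By \eqref{N}, $s$ maps $\Cp$ to itself. Since $s(\omega)\sim-q_2/\omega$ at infinity, it is the transform of a finite positive measure.

Outside $\supp H$, the function $s$ is meromorphic and is real on the real axis. Any pole there would have order at least two, because $S\ne0$ wherever $\psi'(d)+\Theta=0$. This is impossible for a Stieltjes transform. Hence the measure is supported in $\supp H\subset K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:crit}]
Letting $\omega\to\infty$ in \eqref{crit} gives $1-\psi'(d)\le\psi'(d)$. Condition \eqref{crit} also makes $\psi$ bounded on bounded subsets of $\Cp$. By \eqref{psi}, and since $0\notin\supp H$, the Stieltjes transform of $H$ is then bounded.

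Conversely, if this transform is bounded, then $\psi(\omega)-\omega$ is bounded on $\Cp$. By \eqref{diff}, $Q(d,\omega)=O(1/d)$ for $|\omega|\le d/2$. By its definition, $Q(d,\omega)=O(d^{-2})$ for $|\omega|>d/2$. So, as $d\to\infty$, the function $\Theta=q_2-Q(d,\cdot)$ tends to zero uniformly, while $\psi'(d)\to1$.
\end{proof}

\section{Conclusion}\label{concl}

Under Assumptions \ref{A1}--\ref{A4}, the limiting minimax power for the eigenspace hypothesis is $\Phi(\tau/\sqrt{\bar V}-z_\alpha)$, on both sides of the phase transition. For Gaussian data and one distant spike, the sample eigenvector test corresponds to taking the obstacle itself as the trial function in \eqref{V}, and it is locally minimax exactly when \eqref{crit} holds. Unbounded spikes and eigenspaces of dimension proportional to $n$ are not covered. Nor have we analysed the eigenvector test for non-Gaussian data or for $M>1$.

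\end{document}
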